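# Consistent variance estimation in variable selection with a linear number of nonzeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cross validation (GCV) contains an implicit estimator of the noise variance, which has been observed to remain useful when sparsity fails. This paper asks whether the variance can be estimated at all in that situation. The design is fixed, and the numbers of observations, variables and nonzero coefficients may all be of the same order. The main result gives a uniformly consistent estimator whenever ℓ₁ minimization would recover the coefficients stably from noise-free data and the nonzeros number at most a fixed fraction, less than one, of the sample size. The empirical distribution of the coefficients can be estimated as well. The proof shows that averages of the output that a bounded number of thresholding iterations would produce on the *noise-free* response can be estimated from one noisy response. Two further results mark the limits. Without the recovery condition, a sparse signal can imitate white noise in total variation. In the signal-plus-noise model, consistency is possible exactly when the proportion of zeros is of larger order than $1/\sqrt{\log n}$, and the minimax error is found with its exact constant.

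**Keywords:** variance estimation; generalized cross validation; lasso; Mallows's $C_p$; fixed design; deconvolution; outliers

## 1 Introduction

The subject of this paper is the noise variance in a regression with $n$ observations, $m$ variables and $s$ nonzero coefficients. Jansen [13] interprets GCV for the lasso as Mallows's $C_p$ with a built-in variance estimator. His efficiency result concerns models of size $o(n)$. His simulations go further: in the signal-plus-noise model, the variance estimate stays accurate when most coefficients are nonzero. This leaves a basic question. Do the data determine the variance when $s$ is proportional to $n$, the design is general, and the nonzeros may be as small as the noise?

Earlier results are of three kinds. For fixed designs, estimators such as the scaled lasso [21] work with the residuals of a fit whose prediction error is negligible. No such fit is available when $s$ is proportional to $n$.

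For random designs, consistent estimators exist in the proportional regime [2, 10, 15, 19]. They use the randomness of a design drawn independently of the coefficients. Azriel [1] shows how much is lost by conditioning on the design.

For the identity design, the characteristic function separates signal from noise. It gives the minimax rate $1/\log n$ when $s/n$ is a small constant [8], and more generally a constant below one half [16]. This method needs each coefficient to be observed separately in normal noise. When $m>n$, no linear transformation of the data achieves that.

Proposition 1 shows that the variance can nevertheless be estimated, under the usual deterministic condition for stable ℓ₁ recovery. To our knowledge, this is the first consistency result for general fixed designs with $m>n$ and $s$ proportional to $n$. It also recovers the empirical distribution of a nonrandom coefficient vector. The empirical Bayes theory for general designs in [11] assumes i.i.d. coefficients and a known variance. The main tool, Proposition 2, extends the estimation of nonsmooth additive functionals [6, 17] to compositions of any fixed depth.

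Section 2 fixes the notation, Section 3 states the main result, and Section 4 presents the tool behind it. Section 5 gives the two results on the limits of variance estimation. Conclusions follow in Section 6 and proofs in Section 7.

## 2 The role of the variance in estimating the prediction error

We observe
$$
Y=K\beta+\sigma\xi,\qquad \xi\sim N(0,I_n). \tag{1}
$$
The matrix $K\in\mathbb R^{n\times m}$ is known, while $\beta\in\mathbb R^m$ and $\sigma>0$ are unknown. All three are nonrandom. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\beta\|_0$ for the number of nonzeros.

For $\lambda>0$, let $\widehat y_\lambda=K\widehat\beta_\lambda$, where $\widehat\beta_\lambda$ minimizes $\|Y-Kb\|^2+\lambda\|b\|_1$. This fit is 1-Lipschitz in $Y$. Almost surely, its divergence is the rank $\widehat\nu_\lambda\le n$ of the selected columns [22]. The prediction error and the $C_p$ criterion with variance $v$ are
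$$
\mathrm{PE}(\lambda)=\frac1nE\|\widehat y_\lambda-K\beta\|^2,\qquad
\Delta_\lambda(v)=\frac1n\|Y-\widehat y_\lambda\|^2+\frac{2v\widehat\nu_\lambda}{n}-v .
$$
If $\widehat\nu_\lambda$ is proportional to $n$, a persistent error in $v$ changes the shape of this curve at leading order.

Our estimators use auxiliary random numbers. Taking the conditional median given $Y$ removes the randomization and at most doubles the probability of missing a given interval.

## 3 Consistent estimation of the variance

The class $\mathcal M_n(\kappa,\rho)$ of pairs $(K,\beta)$ is defined in Assumption 1 below.

**Proposition 1** *Let $\kappa\ge1$ and $\rho,\delta\in(0,1)$.*

*(a) There are constants $C,c>0$ and estimators $\widehat\sigma^2=\widehat\sigma^2(Y,K)$ such that*
$$
P\left(\left|\widehat\sigma^2/\sigma^2-1\right|>\delta\right)\le Ce^{-cn}
$$
*for all $n$, all $(K,\beta)\in\mathcal M_n(\kappa,\rho)$ and all $\sigma>0$.*

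*(b) Let $\varphi$ be continuous, with finite limits at $\pm\infty$. Then $n^{-1}\sum_{j=1}^m\varphi(\beta_j/\sigma)$ can be estimated within $\delta$, with a probability bound of the same form.*

*(c) For each of these targets, a single sequence of estimators, not depending on $\kappa,\rho,\delta$, is uniformly consistent on every class $\mathcal M_n(\kappa,\rho)$.*

The proof is in Section 7.3.

**Assumption 1 (Stable noise-free recovery)** *The pair $(K,\beta)$ belongs to $\mathcal M_n(\kappa,\rho)$ if*

1. *$m\le\kappa n$ and $\|K\|\le1$;*
2. *$\|\beta\|_0\le\rho n$;*
3. *$\|h\|\le\kappa\|Kh\|$ for every $h$ with $\|\beta+h\|_1\le\|\beta\|_1$.*

The nonzeros may have any size. Section 7.1 relates the third condition to restricted eigenvalues.

**Corollary 1** *Let $\Lambda_n$ be a nonrandom set of $o(n)$ penalties. Let $\widehat\lambda$ minimize $\Delta_\lambda(\widehat\sigma^2)$ over $\Lambda_n$, with $\widehat\sigma^2$ from Proposition 1(c). Then, uniformly over $\mathcal M_n(\kappa,\rho)$ and $\sigma>0$,*
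$$
\frac{\mathrm{PE}(\widehat\lambda)+\sigma^2}{\min_{\Lambda_n}\mathrm{PE}(\lambda)+\sigma^2}\xrightarrow{\mathrm P}1 .
$$
*In particular, the efficiency $\min_{\Lambda_n}\mathrm{PE}(\lambda)/\mathrm{PE}(\widehat\lambda)$ tends to one in probability when the optimal prediction error is at least a fixed multiple of $\sigma^2$.*

**Proof.** Put $f=\widehat y_\lambda-K\beta$ and $D_\lambda=\Delta_\lambda(\sigma^2)+\sigma^2$. Then
$$
nD_\lambda=\sigma^2\|\xi\|^2+\|f\|^2-2(\sigma\xi^Tf-\sigma^2\widehat\nu_\lambda).
$$
By [4, Theorem 2.1], the last bracket has mean zero and second moment $\sigma^2E\|f\|^2+\sigma^4E\operatorname{tr}((\nabla f)^2)\le n\sigma^2(\mathrm{PE}(\lambda)+\sigma^2)$. The Gaussian Poincaré inequality gives $\operatorname{var}\|f\|^2\le4n\sigma^2\mathrm{PE}(\lambda)$. Hence $D_\lambda/(\mathrm{PE}(\lambda)+\sigma^2)$ has mean one and variance $O(1/n)$. By Chebyshev's inequality it tends to one uniformly over $\Lambda_n$. Finally, $\Delta_\lambda(\widehat\sigma^2)+\widehat\sigma^2$ differs from $D_\lambda$ by at most $2|\widehat\sigma^2-\sigma^2|$. □

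**Remark 1** Proposition 1 is about what can be estimated. Its estimator is not the GCV estimator, and its constants are far too large for practical use. We do not obtain an explicit rate as $\delta\to0$. No rate faster than $1/\log n$ is possible, already for $K=I$ [8].

## 4 Thresholding iterations on the noise-free response

For a candidate variance $v\le\sigma^2$, the data have the same distribution as $x_v+\sqrt v\,\xi$, where
$$
x_v=K\beta+\sqrt{\sigma^2-v}\,\zeta
$$
and $\zeta$ is an independent standard normal vector. If $v$ is close to $\sigma^2$, iterative soft thresholding [9] finds a nearly sparse representation of $x_v$. If $v$ is appreciably smaller, no such representation exists. We could therefore find $\sigma^2$ by running the algorithm on $x_v$. The next result lets us estimate the outcome without observing $x_v$.

A *layer of size $B$* is a map
$$
z\mapsto Az+f(A'z)
$$
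between real spaces of dimension at most $Bn$. Here $\|A\|,\|A'\|\le B$, and $f$ acts on coordinate $j$ through a $B$-Lipschitz function $f_j:\mathbb R\to[-B,B]$. A *network of depth $d$ and size $B$* is a composition of $d$ such layers, defined on $\mathbb R^n$.

**Proposition 2** *For all integers $d,t\ge1$ and all $B\ge1$, $\epsilon>0$, there is $c>0$ with the following property. For every $n$ and every network $F$ of depth $d$ and size $B$, there is a continuous $T:\mathbb R^n\to\mathbb R$ such that, for all $x\in\mathbb R^n$,*
$$
P\left(\Big|T(x+\sqrt t\,\xi)-\frac1n\sum_jF_j(x)\Big|>\epsilon\Big(1+\frac{\|x\|}{\sqrt n}\Big)\right)\le2e^{-cn}.
$$

The proof is in Section 7.2.

The noise is not small, so the plug-in estimator generally has a bias of order one. For a single layer one can approximate the $f_j$ by trigonometric polynomials and estimate these without bias, as in [17]. That argument does not iterate, because the noise entering the second layer has an unknown distribution that depends on $x$. Algebraic polynomials are no direct remedy, since the input of a layer is controlled only in Euclidean norm.

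We work with maps that have Lipschitz unbiased estimators at *every* noise level. The main step shows that this class is approximately closed under coordinatewise nonlinearities, with bounds independent of the dimension.

## 5 The limits of variance estimation

### 5.1 Designs without stable recovery

The first two conditions of Assumption 1 do not suffice, however small $\rho$ is.

**Proposition 3** *For every $\rho\in(0,1)$ and $V>0$ there is $\kappa$ such that the following exist for all large $n$: a matrix $K$ with $m\le\kappa n$, $\|K\|\le1$ and column norms at least $1/\kappa$; and a random vector $\beta$, independent of $\xi$, with $\|\beta\|_0\le\rho n$. They can be chosen so that the total variation distance between the law of $K\beta+\xi$ and $N(0,(1+V)I_n)$ tends to zero.*

The proof is in Section 7.4. The second law is model (1) with $\beta=0$ and $\sigma^2=1+V$. On this design, the variances $1$ and $1+V$ cannot be told apart.

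### 5.2 The largest admissible proportion of outliers

Now let $K=I$, so that the nonzeros act as outliers in a normal sample. This is the setting of the robustness experiment in [13, Section 5.3]. Suppose that $\beta$ has at least $np_n$ zeros, and define
$$
\mathcal R_n(r)=\inf_{\widehat\sigma}\ \sup_{\beta,\sigma}P\big(|\log(\widehat\sigma^2/\sigma^2)|>r\big),\qquad
r_n=\frac12\log\Big(1+\frac{2\pi}{p_n^2\log n}\Big),
$$
where the supremum is over all such $\beta$ and all $\sigma>0$.

**Proposition 4** *If $p_n\to0$ and $\log(1/p_n)=o(\log n)$, then for every $\epsilon\in(0,1)$,*
$$
\mathcal R_n((1+\epsilon)r_n)\to0,\qquad \liminf_{n\to\infty}\mathcal R_n((1-\epsilon)r_n)\ge\tfrac12 .
$$
*For an arbitrary sequence $p_n\in(0,1)$, a uniformly consistent variance estimator exists if and only if $p_n\sqrt{\log n}\to\infty$.*

The proof is in Section 7.5. Thus the proportion of outliers may tend to one, provided that it does so slowly enough.

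## 6 Summary and concluding remarks

Consistent variance estimation needs neither a consistent fit nor a random design. With $m=O(n)$ and $s\le\rho n$, it is enough that the noise-free problem can be solved stably by ℓ₁ minimization. Mallows's $C_p$ can then be used without knowledge of the variance, for models of size proportional to $n$.

Two questions remain open. One is the minimax rate over $\mathcal M_n(\kappa,\rho)$. The other is whether stable recovery without shrinkage, that is, a lower bound on sparse eigenvalues, would suffice. Proposition 3 does not decide this, because its design has sparse null vectors.

## 7 Proofs of Propositions 1 to 4

### 7.1 Discussion on the assumptions

The third condition of Assumption 1 is the standard lower bound on $K$ over the descent cone of the ℓ₁ norm [7]. Let $S$ be the support of $\beta$. Every descent direction satisfies $\|h_{S^c}\|_1\le\|h_S\|_1$. The condition therefore follows from the restricted eigenvalue bound $\|Kh\|\ge\|h\|/\kappa$ on that larger cone; see [5]. It also holds for every $\beta$ when $K$ is square and $\|K^{-1}\|\le\kappa$.

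Some restriction like $\rho<1$ is needed. For $K=I$ and unrestricted $\beta$, normal coefficients are indistinguishable from noise.

### 7.2 Proof of Proposition 2

In this subsection, maps go from $\mathbb R^n$ to $\mathbb C^k$, scalar functions act coordinatewise, and **no constant depends on $n$ or $k$**. Put
$$
P_tG(x)=EG(x+\sqrt t\,\xi),\qquad \|G\|_*=\sup_x\|G(x)\|_\infty+\operatorname{Lip}(G),
$$
where the Lipschitz constant refers to Euclidean norms. The bounded Lipschitz maps form a Banach space under $\|\cdot\|_*$. On this space $P_t$ is a contraction, and $P_sP_t=P_{s+t}$.

A *profile* is a sequence $L=(L_0,L_1,\ldots)$ of positive numbers. Call $H$ *$L$-regular* if there are maps $H_0=H,H_1,H_2,\ldots$ with
$$
P_1H_{t+1}=H_t,\qquad \operatorname{Lip}(H_t)\le L_t\qquad(t=0,1,\ldots).
$$
Then each $H_t$ is smooth and regular, and $H_t(x+\sqrt t\,\xi)$ is unbiased for $H(x)$. If $H$ is real, we take the $H_t$ real. The identity map is regular. Regularity is preserved by translating the argument, taking real parts, adding maps and multiplying by matrices. The resulting profile depends only on the given profiles and the matrix norms.

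Let $\mathcal A(L,M)$ be the pointwise closure of the finite sums $\sum_lc_le^{iH^{(l)}}$, where $\sum_l|c_l|\le M$ and the $H^{(l)}$ are real and $L$-regular. Its members have coordinates bounded by $M$ and are $ML_0$-Lipschitz. The set is convex and, by the Arzelà–Ascoli theorem, compact under locally uniform convergence. In particular, it contains expectations of its members.

**Lemma 1** *For every profile $L$ and $\epsilon>0$ there are $L',M'$ such that, for every real $L$-regular $H$, some $G\in\mathcal A(L',M')$ satisfies $\|P_1G-e^{iH}\|_*\le\epsilon$.*

**Proof.** We first record an estimate. Let $W_0,\ldots,W_r$ be random smooth real maps with $\operatorname{Lip}(W_a)\le\ell_a$, and let $\Psi:\mathbb R^{r+1}\to\mathbb C$ be smooth. Then
$$
\|E\Psi(W_0,\ldots,W_r)\|_*\le\sup_{x,j}E|\Psi|+\sum_a\ell_a\sup_{x,j}\big(E|\partial_a\Psi|^2\big)^{1/2}, \tag{2}
$$
where $\Psi$ and its derivatives are evaluated at $(W_{0j}(x),\ldots,W_{rj}(x))$. Indeed, the derivative of coordinate $j$ in a unit direction $u$ is $\sum_aE[\partial_a\Psi\,\partial_uW_{aj}]$. Apply the Cauchy–Schwarz inequality to each expectation and use $\sum_j(\partial_uW_{aj})^2\le\ell_a^2$. When the right side of (2) is finite, Fubini's theorem along line segments justifies the computation.

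*Splitting the observation.* We add auxiliary noise to obtain independent copies, a device used for instance in [20]. Fix an integer $D\ge1$ and put $v_0=2$ and $v_1=\cdots=v_D=2D$. Since $\sum_a1/v_a=1$, the matrix $\operatorname{diag}(v_a)-\mathbf 1\mathbf 1^T$ is positive semidefinite. So there are centered jointly normal vectors $\eta_0,\ldots,\eta_D$, independent of $\xi$, with
$$
\operatorname{cov}(\eta_a,\eta_b)=(v_a1_{\{a=b\}}-1)I_n .
$$
The vectors $\xi+\eta_a$ are then independent, with laws $N(0,v_aI_n)$. Hence the vectors
$$
Z_a(x)=H_{v_a}(x+\xi+\eta_a)
$$
are independent with mean $H(x)$. Gaussian concentration gives
$$
E\exp\{s(Z_a(x)-H(x))_j\}\le\exp(s^2v_aL_{v_a}^2/2)\qquad(s\in\mathbb R). \tag{3}
$$
For $a=0$ this bound does not depend on $D$, which is the reason for the unequal split.

*The approximating map.* For $z\in\mathbb R^{D+1}$ and $R\ge1$, define
$$
\Theta_R(z)=e^{iz_0}\prod_{a=1}^D\Big(1+\frac{iR}D\sin\frac{z_a-z_0}R\Big),\qquad
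\Theta_\infty(z)=e^{iz_0}\prod_{a=1}^D\Big(1+\frac{i(z_a-z_0)}D\Big),
$$
and set
$$
G(y)=E\,\Theta_R\big(H_{v_0}(y+\eta_0),\ldots,H_{v_D}(y+\eta_D)\big).
$$
The function $\Theta_R$ is a finite linear combination of exponentials $e^{i\omega^Tz}$. For fixed $\eta_a$, the map $y\mapsto\sum_a\omega_aH_{v_a}(y+\eta_a)$ is real and regular. Thus $G\in\mathcal A(L',M')$, with $L',M'$ determined by $L,D,R$. Moreover, $P_1G=E\Theta_R(Z_0,\ldots,Z_D)$.

*Choice of $D$.* Conditioning on $Z_0$ gives
$$
E\Theta_\infty(Z_0,\ldots,Z_D)-e^{iH}=E\big[e^{iH}\phi(H-Z_0)\big],\qquad \phi(w)=e^{-iw}(1+iw/D)^D-1 .
$$
We have $\phi(0)=0$ and $\phi'(w)=(w/D)e^{-iw}(1+iw/D)^{D-1}$. Both $|\phi(w)|$ and $|\phi'(w)|$ are therefore at most $e^{2|w|}/D$. Apply (2) to the pair $(H,Z_0)$, and use (3) with $a=0$. The displayed difference has norm at most $C(L_0,L_2)/D$. Fix $D$ so that this is at most $\epsilon/2$.

*Choice of $R$.* We have $|R\sin(w/R)|\le|w|$, $|R\sin(w/R)-w|\le|w|^3/R^2$ and $|\cos(w/R)-1|\le w^2/R^2$. So $\Theta_R-\Theta_\infty$ and its first derivatives are bounded by
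$$
C(D)R^{-2}\Big(1+\sum_a|z_a-z_0|\Big)^{D+2}.
$$
By (2) and (3), $\|E(\Theta_R-\Theta_\infty)(Z_0,\ldots,Z_D)\|_*\le C(L,D)/R^2$. Choose $R$ so that this is at most $\epsilon/2$. □

Lemma 1 removes one unit of noise. The classical Mittag-Leffler approximation argument now treats all noise levels at once.

**Lemma 2** *For every profile $L$ and $\epsilon>0$ there is a profile $L'$ such that, for every real $L$-regular $H$, some $L'$-regular $U$ satisfies $\|U-e^{iH}\|_*\le\epsilon$.*

**Proof.** Lemma 1 extends as follows. Given $L,M,\epsilon$, there are $\widetilde L,\widetilde M$ such that every member of $\mathcal A(L,M)$ is within $\epsilon$ of $P_1G$ for some $G\in\mathcal A(\widetilde L,\widetilde M)$. For finite sums this follows by linearity. For their limits, extract a convergent subsequence of the corresponding maps $G$. Then use dominated convergence and the lower semicontinuity of $\|\cdot\|_*$ under pointwise limits.

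Starting from $G^{(0)}=e^{iH}$, we can thus choose $G^{(r)}\in\mathcal A(L^{(r)},M^{(r)})$ with
$$
\|P_1G^{(r+1)}-G^{(r)}\|_*\le\epsilon2^{-r-1},
$$
where $L^{(r)},M^{(r)}$ depend only on $L,\epsilon,r$. For each $t$, the sequence $(P_{r-t}G^{(r)})_{r\ge t}$ is Cauchy. Its limit $U_t$ satisfies $P_1U_{t+1}=U_t$ and $\|U_t-G^{(t)}\|_*\le\epsilon$. In particular, $\operatorname{Lip}(U_t)\le M^{(t)}L_0^{(t)}+\epsilon$. Take $U=U_0$. □

We now show by induction on $d$ that, for every $\epsilon>0$, each network $F$ has a real regular approximation $H$ with
$$
\|H(x)-F(x)\|\le\epsilon(\sqrt n+\|x\|)\qquad(x\in\mathbb R^n) \tag{4}
$$
and a profile depending only on $d,B,\epsilon$. For $d=0$, take the identity.

Suppose that $H$ approximates $F$ as in (4), with accuracy $\epsilon'\le1$, and append the layer $z\mapsto Az+f(A'z)$. The layer is $(B+B^2)$-Lipschitz and $AH$ is regular. It therefore suffices to approximate $f(A'H)$. The definition of a layer also gives $\|H(x)\|\le C(d,B)(\sqrt n+\|x\|)$.

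Extend the restriction of $f_j$ to $[-R,R]$ by reflection to a $4R$-periodic function. Its Fejér mean
$$
g_j(w)=\sum_{|l|\le N}c_{jl}e^{i\pi lw/(2R)}
$$
satisfies $|g_j|\le B$ and $|c_{jl}|\le B$. For $N=N(B,R,\epsilon')$ large enough, it is within $\epsilon'$ of the periodic function. Hence
$$
|g_j(w)-f_j(w)|\le\epsilon'+2B|w|/R\qquad(w\in\mathbb R).
$$
By Lemma 2, replace each map $\exp(i\pi lA'H/(2R))$ by a regular map within $\epsilon'/((2N+1)B)$. Multiply by the diagonal matrices with entries $c_{jl}$, sum over $l$ and take the real part. The result is regular, and at each $x$ its distance from $f(A'H(x))$ is at most
$$
2\epsilon'\sqrt{Bn}+2B^2\|H(x)\|/R .
$$
Taking $\epsilon'$ small and $R$ large completes the induction.

Finally, take $H$ as in (4) with accuracy $\epsilon/(2\sqrt B)$, and put $T=n^{-1}\sum_j(H_t)_j$. The bias of $T(x+\sqrt t\,\xi)$ is at most $\frac\epsilon2(1+\|x\|/\sqrt n)$. Its Lipschitz constant in $\xi$ is at most $L_t\sqrt{tB/n}$. Gaussian concentration proves Proposition 2. □

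### 7.3 Proof of Proposition 1

We need two lemmas. The first says that a noisy vector has no nearly sparse representation.

**Lemma 3** *For $\kappa\ge1$ and $\rho'<1$ there is $c_0\in(0,1)$ with the following property. Let $A$ have $n$ rows and at most $(\kappa+1)n$ columns, let $\mu\in\mathbb R^n$, and let $\zeta\sim N(0,I_n)$. With probability at least $1-e^{-n}$,*
$$
\min_{\|w\|_0\le\rho'n}\|\mu+\zeta-Aw\|>c_0\sqrt n .
$$

**Proof.** There are at most $2^{(\kappa+1)n}$ supports. For each, the distance to the span of its columns is $\|W\|$, where $W$ is normal with identity covariance in dimension $k\ge(1-\rho')n$. The density of $W$ is at most $(2\pi)^{-k/2}$, so
$$
P(\|W\|^2\le c_0^2n)\le e^{n/2}Ee^{-\|W\|^2/(2c_0^2)}\le e^{n/2}c_0^{k}.
$$
Choose $c_0$ small and sum over the supports. □

The second concerns iterative soft thresholding. Write $\operatorname{clip}_\lambda(z)=\max(-\lambda,\min(z,\lambda))$ and $\mathrm{ST}_\lambda(z)=z-\operatorname{clip}_\lambda(z)$. Given $x$ and $b^0$, define
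$$
b^{l+1}=\mathrm{ST}_\lambda\big(b^l+K^T(x-Kb^l)\big). \tag{5}
$$

**Lemma 4** *Let $(K,\beta)\in\mathcal M_n(\kappa,\rho)$ and $N\ge1$. If $\|x-K\beta\|\le\lambda\sqrt n$ and $\|b^0-\beta\|^2\le N\lambda^2n$, then*
$$
\|b^N-\beta\|_1+\|x-Kb^N\|_1\le28\kappa^2\lambda n .
$$

**Proof.** We start with the standard descent argument [3, 9]. Let $J(b)=\frac12\|x-Kb\|^2+\lambda\|b\|_1$. The point $b^{l+1}$ minimizes the 1-strongly convex function $J(b)+\frac12\|b-b^l\|^2-\frac12\|K(b-b^l)\|^2$. Since $\|K\|\le1$, every $b$ satisfies
$$
J(b^{l+1})\le J(b)+\tfrac12\|b-b^l\|^2-\tfrac12\|b-b^{l+1}\|^2 .
$$
The choice $b=b^l$ shows that $J(b^l)$ is nonincreasing. Summing with $b=\beta$ gives $J(b^N)\le J(\beta)+\lambda^2n/2$.

Put $h=b^N-\beta$ and $e=x-Kb^N$. Let $S$ be the support of $\beta$, let $s=|S|$, and set
$$
\Gamma=\operatorname{sign}(\beta)^Th+\|h_{S^c}\|_1 .
$$
By convexity, $\Gamma\le\|b^N\|_1-\|\beta\|_1$. Therefore
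$$
\tfrac12\|e\|^2+\lambda\Gamma\le\lambda^2n, \tag{6}
$$
and the positive part of $\Gamma$ satisfies $\Gamma_+\le\lambda n$.

If $s>0$, let $h'=h-\Gamma_+\operatorname{sign}(\beta)/s$. Adding a small positive multiple of $h'$ to $\beta$ does not increase the ℓ₁ norm, so $\|h'\|\le\kappa\|Kh'\|$. It follows that
$$
\|h\|\le\kappa\|Kh\|+(\kappa+1)\Gamma_+/\sqrt s .
$$
Using $\|h\|_1\le\Gamma+2\sqrt s\|h\|$ and $\|Kh\|\le\|e\|+\lambda\sqrt n$, we get
$$
\|h\|_1\le2\kappa\sqrt n\,\|e\|+7\kappa\lambda n. \tag{7}
$$
This also holds for $s=0$, when $\|h\|_1=\Gamma$.

Since $-\Gamma\le\|h\|_1$, (6) and (7) imply $\|e\|^2\le4\kappa\lambda\sqrt n\,\|e\|+16\kappa\lambda^2n$. Hence $\|e\|\le7\kappa\lambda\sqrt n$. Substitute this in (7) and use $\|e\|_1\le\sqrt n\|e\|$. □

Below, *with high probability* means outside an event of probability at most $Ce^{-cn}$, uniformly over the class and over $\sigma$.

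**Step 1: constants and a rough scale.** Put $g=(1-\rho)/4$, and take $c_0$ from Lemma 3 with $\rho'=\rho+3g$. Define
$$
R=\frac4{c_0}+3,\qquad \tau=c_0\sqrt{\delta/2},\qquad \lambda=\frac{g\tau}{28\kappa^2},\qquad N=\big\lceil(4\kappa R/\lambda)^2\big\rceil .
$$
Let $\bar\sigma^2=n^{-1}\min_{\|b\|_0\le\rho n}\|Y-Kb\|^2$. By Lemma 3 and the choice $b=\beta$, with high probability
$$
c_0^2\sigma^2\le\bar\sigma^2\le2\sigma^2. \tag{8}
$$
We define a test for each candidate $v>0$, and analyze it for fixed $v\in[c_0^2\sigma^2/4,\sigma^2]$.

**Step 2: a starting point.** Draw an independent standard normal vector $\xi'$ and form $Y^\pm=Y/\sqrt v\pm\xi'$. In joint distribution,
$$
Y^\pm=x+\sqrt2\,\xi^\pm,\qquad x=K\widetilde\beta+a\zeta,\qquad \widetilde\beta=\beta/\sqrt v,\qquad a=\sqrt{\sigma^2/v-1}\le2/c_0,
$$
with $\zeta,\xi^+,\xi^-$ independent standard normal vectors. The pair $(K,\widetilde\beta)$ still satisfies Assumption 1.

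Let $b^*$ minimize $\|b\|_1$ subject to $\|Y^--Kb\|\le R\sqrt n$. Take the minimizer of least Euclidean norm, or zero if the constraint is infeasible. Round $b^*$ to $b^0\in\mathbb Z^m$. The rounding leaves only countably many networks in the next step, so the estimator will be measurable.

With high probability $\|\zeta\|,\|\xi^-\|\le2\sqrt n$, and then $\widetilde\beta$ is feasible. Assumption 1 gives $\|b^*-\widetilde\beta\|\le2\kappa R\sqrt n$. Consequently
$$
\|b^0-\widetilde\beta\|\le3\kappa R\sqrt n,\qquad \|x-Kb^0\|\le4\kappa R\sqrt n. \tag{9}
$$

**Step 3: an estimable count.** Consider $N$ iterations of (5) on the unobserved vector $x$. Put
$$
w=(b^N,\ x-Kb^N),\qquad q=\frac1n\sum_{j=1}^{m+n}\min(1,|w_j|/\tau).
$$
For fixed $b^0$, the summands are the outputs of a network with input $r=x-Kb^0$. Indeed, with $u=b^l-b^0$, one iteration is the layer
$$
(r,u)\mapsto\big(r,\ z-\operatorname{clip}_\lambda(b^0+z)\big),\qquad z=u+K^T(r-Ku).
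$$
The first layer is $r\mapsto(r,0)$, and the last computes the summands from $(u,r-Ku)$. The depth is $N+2$ and the size is at most $\max(3,\kappa+1,1/\tau)$, whatever the value of $b^0$.

Take $T$ from Proposition 2 for this network, with $t=2$ and $\epsilon=g/(1+4\kappa R)$. Set $\widehat q=T(Y^+-Kb^0)$. Conditionally on $\zeta$ and $\xi^-$, the network and its input are fixed, and $Y^+-Kb^0=r+\sqrt2\,\xi^+$. By (9), $|\widehat q-q|\le g$ with high probability. We *accept* $v$ if $\widehat q\le\rho+2g$.

**Step 4: behavior of the test.** If $a\le\lambda/2$, Lemma 4 applies with high probability. It gives
$$
q\le\rho+28\kappa^2\lambda/\tau=\rho+g,
$$
so $v$ is accepted with high probability.

Now let $a^2\ge\delta$, and suppose that $q\le\rho+3g$. Then $S=\{j:|w_j|\ge\tau\}$ has at most $(\rho+3g)n$ elements, and $\|w_{S^c}\|^2\le\tau^2n$. We have $x=[K,I]w$ and $\|[K,I]\|\le\sqrt2$. So $x$ is within $\tau\sqrt{2n}\le ac_0\sqrt n$ of the span of the columns of $[K,I]$ indexed by $S$. By Lemma 3, applied to $x/a$, this has probability at most $e^{-n}$. Hence $v$ is rejected with high probability.

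**Step 5: the estimator.** Use the grid of integer powers of $1+\lambda^2/4$. Let $\widehat\sigma^2$ be the smallest accepted grid value that is at least $\bar\sigma^2/4$, or $\bar\sigma^2$ if there is none.

The interval $[c_0^2\sigma^2/4,\sigma^2]$ contains a bounded number of grid values. With high probability, (8) holds and the conclusions of Step 4 hold for all of them. The largest has $a\le\lambda/2$ and is at least $\sigma^2/2\ge\bar\sigma^2/4$, so it is eligible and accepted. Every eligible value not exceeding $\sigma^2/(1+\delta)$ is rejected. Therefore
$$
\sigma^2/(1+\delta)<\widehat\sigma^2\le\sigma^2 \tag{10}
$$
with high probability. This proves (a).

**Proof of (b).** Since $m\le\kappa n$, uniform approximation lets us assume that $\varphi$ is Lipschitz and constant near each of $\pm\infty$. Choose $\lambda'\in(0,1)$ with $28\kappa^2\lambda'\operatorname{Lip}(\varphi)\le\delta/3$. Then choose $0<\delta'\le\lambda'^2/4$ such that
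$$
\kappa|\varphi(\gamma z)-\varphi(z)|\le\delta/3\qquad(z\in\mathbb R,\ 1\le\gamma\le\sqrt{1+\delta'}).
$$
Run (a) with accuracy $\delta'$. For each grid value $v$, repeat Steps 2 and 3 with threshold $\lambda'$, with $N'=\lceil(4\kappa R/\lambda')^2\rceil$ iterations, and with outputs $\varphi(b_j^{N'})$.

For $v\in[\sigma^2/(1+\delta'),\sigma^2]$, Lemma 4 and Proposition 2 give an estimate of $n^{-1}\sum_j\varphi(\beta_j/\sqrt v)$ with error at most $2\delta/3$, with high probability. The number of such grid values is bounded. By (10), the estimate for $v=\widehat\sigma^2$ has the required accuracy.

**Proof of (c).** The classes increase with $\kappa$ and $\rho$. Use the estimators for $(\kappa,\rho,\delta)=(k_n,1-1/k_n,1/k_n)$, where $k_n\to\infty$ slowly enough that their error probabilities tend to zero. □

### 7.4 Proof of Proposition 3

We combine sparse parity checks with the smoothing of lattice Gaussians, an idea from [18]. Put $\epsilon=\rho/4$.

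Gallager's codes [12, Chapter 2], shortened if necessary, provide constants $\alpha>0$ and $d$ with the following property. For all large $n$ there is a zero-one matrix $G$ with $n$ rows, $r\le\epsilon n$ nonzero columns, and at most $d$ ones in each row and column, such that every nonzero binary solution of $G^Tk=0\pmod2$ has at least $\alpha n$ ones. Every nonzero integer solution of $G^Tk=0$ then has at least $\alpha n$ nonzeros. To see this, divide by the greatest common divisor and reduce modulo two.

Let $\gamma_t$ be the density of $N(0,tI_n)$. For $h>0$, Poisson summation gives
$$
\vartheta_t(y):=h^n\int_{[0,1]^r}\sum_{z\in\mathbb Z^n}\gamma_t\big(h(Gu+z)-y\big)\,du
=\sum_{k\in\mathbb Z^n,\ G^Tk=0}e^{-2\pi^2t\|k\|^2/h^2}e^{-2\pi ik^Ty/h}.
$$
With $A=\pi^2t/h^2$, it follows that
$$
|\vartheta_t(y)-1|\le e^{-A\alpha n}\Big(\sum_{l\in\mathbb Z}e^{-Al^2}\Big)^n .
$$
Fix $h$ so small that this is at most $e^{-n}$ for all $t\ge t_0:=V/(1+V)$.

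Draw $(u,z)\in[0,1]^r\times\mathbb Z^n$ with density proportional to $\gamma_V(h(Gu+z))$, and let $W=h(Gu+z)$. Since $\gamma_V(w)\gamma_1(y-w)=\gamma_{1+V}(y)\gamma_{t_0}(w-t_0y)$, the density of $W+\xi$ is
$$
\gamma_{1+V}(y)\,\vartheta_{t_0}(t_0y)/\vartheta_V(0)=\gamma_{1+V}(y)\big(1+O(e^{-n})\big),
$$
uniformly in $y$.

It remains to represent $W$ sparsely. We have $Ee^{\|W\|^2/(4V)}=2^{n/2}\vartheta_{2V}(0)/\vartheta_V(0)$, so $\|W\|^2\le4Vn$ with probability tending to one. On this event, $\|z\|\le(2\sqrt V/h+d)\sqrt n$. At most $\epsilon n$ entries of $z$ then exceed $B=(2\sqrt V/h+d)/\sqrt\epsilon$ in absolute value.

Split the coordinates into at most $\epsilon n+1$ groups of at most $\lceil1/\epsilon\rceil$ elements. Let the columns of $Q$ be all nonzero integer vectors that are supported in one group and have entries in $[-B,B]$. The matrix $K_0=[G,I,Q]$ has $O(n)$ columns, bounded operator norm, and column norms at least one.

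On the event above, $W$ is a combination of the columns of $G$, at most $\epsilon n$ columns of $I$, and at most one column of $Q$ per group. This uses at most $3\epsilon n+1\le\rho n$ columns. Take $K=K_0/\|K_0\|$. Let $\beta$ be the corresponding coefficient vector on that event, and zero otherwise. □

### 7.5 Proof of Proposition 4

Fix $\epsilon\in(0,1/3)$. We prove both bounds with factors that tend to one as $\epsilon\to0$, which suffices.

**Upper bound.** We use a statistic of the type introduced by Jin [14] for the proportion of zeros. Let $T^2=(1-\epsilon)\log n$, let $k_T(t)=T^{-1}(1-|t|/T)_+$, and put
$$
A(v)=\frac1n\sum_{j=1}^n\int k_T(t)e^{t^2/2}\cos(tY_j/\sqrt v)\,dt .
$$
For $v\le\sigma^2$ and $a=\sqrt{\sigma^2/v-1}$, the $j$th integral has mean
$$
\int k_T(t)e^{-a^2t^2/2}\cos(t\beta_j/\sqrt v)\,dt .
$$
This is nonnegative, because $k_T$ has a nonnegative Fourier transform. It is at most $\sqrt{2\pi}/(aT)$, and it is at least $1-a^2T^2/2$ if $\beta_j=0$. Each integral in $A(v)$ is bounded by $e^{T^2/2}$, so Hoeffding's inequality gives
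$$
P\big(|A(v)-EA(v)|>\epsilon p_n\big)\le2\exp(-\epsilon^2p_n^2n^\epsilon/2).
$$

Let $\widehat v$ be the smallest integer power of $1+1/n$ such that $\widehat v\ge\min_jY_j^2$ and $A(\widehat v)\ge(1-2\epsilon)p_n$, or $1$ if there is none. With probability tending to one, $\sigma^2/n^4\le\min_jY_j^2\le\sigma^2/2$. There are $O(n\log n)$ grid values in $[\sigma^2/n^4,\sigma^2]$. With probability tending to one, $|A(v)-EA(v)|\le\epsilon p_n$ at all of them.

On these events and for large $n$, the largest such grid value is accepted, since it has $a^2\le1/n$. Every accepted one has $\sqrt{2\pi}/(aT)\ge(1-3\epsilon)p_n$. Thus
$$
\widehat v\le\sigma^2\le(1+V_+)\widehat v,\qquad V_+=\frac{2\pi}{(1-3\epsilon)^2p_n^2T^2}.
$$
The estimator $\widehat v\sqrt{1+V_+}$ has logarithmic error at most $\frac12\log(1+V_+)$. By concavity, this is at most $r_n/\{(1-3\epsilon)^2(1-\epsilon)\}$.

**Lower bound.** As in [8, 16], we match characteristic functions near zero. Now put
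$$
T^2=(1+\epsilon)\log n,\quad b=\epsilon T,\quad \Omega=T+b,\quad h=\frac{2\pi}\Omega,\quad V=\frac{2\pi}{(1+\epsilon)^2p_n^2\Omega^2}.
$$
The density $g_0(x)=(1-\cos bx)/(\pi bx^2)$ has characteristic function $(1-|t|/b)_+$. Let $g_V$ be its convolution with $N(0,V)$. For $u\in\{0,V\}$, let $\nu_u$ put mass $hg_u(hl)$ at $hl$, for $l\in\mathbb Z$. Poisson summation gives
$$
\widehat\nu_u(t)=\sum_{l\in\mathbb Z}\widehat g_u(t+l\Omega),
$$
where hats now denote characteristic functions. So $\nu_u$ is a probability measure, and $\widehat\nu_u=\widehat g_u$ on $[-T,T]$. Since $b^2V\to\infty$,
$$
\nu_0(\{0\})\ge\nu_V(\{0\})=\frac1\Omega\int(1-|t|/b)_+e^{-Vt^2/2}dt=(1+\epsilon+o(1))p_n .
$$
An i.i.d. sample of size $n$ from either measure therefore has at least $np_n$ zeros, with probability tending to one.

Let $f_1$ and $f_2$ be the densities of $\nu_V*N(0,1)$ and $\nu_0*N(0,1+V)$. Their characteristic functions agree on $[-T,T]$. Both are Lipschitz. Since $1+V=n^{o(1)}$, they and their derivatives are bounded by $n^{o(1)}(1+|t|)e^{-t^2/2}$. Plancherel's identity gives
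$$
\int(1+y^2)(f_1-f_2)^2dy\le n^{o(1)}e^{-T^2}=n^{-1-\epsilon+o(1)}.
$$

The angle $bh=2\pi\epsilon/(1+\epsilon)$ is fixed and less than $\pi$. Of any two consecutive integers $l$, at least one has $1-\cos(bhl)\ge1-\cos(bh/2)$. For large $n$, every $y$ is thus within distance one of an atom of $\nu_0$ with mass at least $n^{-o(1)}/(1+y^2)$. Hence $f_2(y)\ge n^{-o(1)}/(1+y^2)$, and
$$
\int(f_1-f_2)^2/f_2=o(1/n).
$$
So the total variation distance between the $n$-fold products tends to zero. Conditioning both priors on having at least $np_n$ zeros does not change this conclusion. No test can then separate $\sigma^2=1$ from $\sigma^2=1+V$ with both error probabilities below a constant less than $1/2$. By concavity, $\frac12\log(1+V)\ge r_n/(1+\epsilon)^5$, and the lower bound follows.

**The threshold.** The parameter set shrinks as $p_n$ grows. If $p_n\sqrt{\log n}\to\infty$, apply the upper bound with $\min\{p_n,(\log n)^{-1/4}\}$, for which $r_n\to0$. Otherwise $p_n\le C/\sqrt{\log n}$ along a subsequence. Apply the lower bound with $C/\sqrt{\log n}$, for which $r_n$ is a positive constant. □

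## References

[1] D. Azriel. The conditionality principle in high-dimensional regression. *Biometrika*, 106:702–707, 2019.

[2] M. Bayati, M. A. Erdogdu, and A. Montanari. Estimating LASSO risk and noise level. In *Advances in Neural Information Processing Systems 26*, 2013.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2:183–202, 2009.

[4] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49:1864–1903, 2021.

[5] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

[6] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

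[7] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12:805–849, 2012.

[8] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Annals of Statistics*, 49:1347–1377, 2021.

[9] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

[10] L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 101:269–284, 2014.

[11] Z. Fan, L. Guan, Y. Shen, and Y. Wu. Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708, 2023.

[12] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[13] M. Jansen. Generalized cross validation in variable selection with and without shrinkage. *J. Statist. Plann. Inference*, 159:90–104, 2015.

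[14] J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, 70:461–493, 2008.

[15] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*, 2018.

[16] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

[18] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Computing*, 37:267–302, 2007.

[19] L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 49:2313–2335, 2021.

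[20] A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1738. Springer, 2000.

[21] T. Sun and C.-H. Zhang. Scaled sparse linear regression. *Biometrika*, 99:879–898, 2012.

[22] R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Annals of Statistics*, 40:1198–1232, 2012.
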